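# How Many Extra Seats Does Proportional Approval Voting Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal committee of size $k$ under Proportional Approval Voting (PAV) is hard to compute, but one can try to match its score with a larger committee. Gupta, Jain, Saha, Saurabh and Upasana (2025) showed that an FPT algorithm needs only one extra seat on biclique-free profiles. We prove a dichotomy for all classes of profiles closed under deleting voters and candidates. If the class has bounded VC dimension, as Euclidean elections of fixed dimension do, then $k+1$ seats suffice in FPT time. Otherwise no computable sublinear number of extra seats suffices in FPT time, unless FPT = W[1]. The dichotomy holds for every Thiele rule with positive, non-increasing, non-constant weights.

We also find the exact price on arbitrary profiles. Let $\sigma^*=1.34501\ldots$ solve $\int_0^{\sigma^*}(1-e^{-x})\,dx/x=1$. For every rational $\alpha>\sigma^*$, the optimal PAV score can be matched with $\lceil\alpha k\rceil$ seats in polynomial time. For $1\le\alpha<\sigma^*$ this is NP-hard. For $1<\alpha<\sigma^*$, the decision version has a randomized FPT algorithm if and only if the randomized Parameterized Inapproximability Hypothesis fails.

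## 1 Introduction

In an approval-based multiwinner election there is a set $C$ of $m$ candidates and a set $V$ of $n$ voters, and voter $v$ approves a set $A_v\subseteq C$. A *Thiele rule* has weights $\lambda_1\ge\lambda_2\ge\dots\ge0$. It gives a committee $S\subseteq C$ the score
$$\mathsf{sco}(S)=\sum_{v\in V}f(|S\cap A_v|),\qquad f(x)=\lambda_1+\dots+\lambda_x .$$
Constant weights give Approval Voting, the weights $(1,0,0,\dots)$ give Chamberlin–Courant (CC), and $\lambda_i=1/i$ gives PAV. We write $\mathsf{OPT}_k$ for the best score of a committee with at most $k$ members. Our question is how many seats an efficient algorithm needs to reach the score $\mathsf{OPT}_k$.

**Context of our results.** PAV is NP-hard, and W[1]-hard with respect to $k$, even with two approvals per voter (Aziz et al., 2015). Most subsequent work keeps $k$ seats and gives up some score. The best polynomial-time ratio is $0.7965\ldots$ for PAV unless P = NP (Dudycz et al., 2020), and Barman, Fawzi and Fermé (2021) treat general concave rules. Parameterized approximation schemes (FPT-AS) are known for short ballots (Skowron, 2017). For CC they are known under bounded VC dimension (Badanidiyuru, Kleinberg and Lee, 2012), with faster versions by Bhore, Chan and Manurangsi (2026) and Kundu et al. (2026a).

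Less is known when no score may be lost. The general greedy bound for submodular cover is a logarithmic factor in the number of seats (Wolsey, 1982). Jain et al. (2023) showed that $k+1$ seats suffice for CC in FPT time on *$K_{d,d}$-free* profiles, where no $d$ voters approve $d$ common candidates. Gupta et al. (2025), our starting point, extended this to Thiele rules.

Biclique-freeness excludes large like-minded groups of voters, which are the groups that proportional rules are designed for. For CC, however, some such restriction is needed. Kundu et al. (2026a) extended the $k+1$ guarantee to bounded semi-ladder index, a condition that already fails for elections on a line. They also showed that $(2-\delta)k$ seats do not suffice at VC dimension seven, unless FPT = W[1].

**Our results and overview.** PAV turns out to be easier than CC, and its behaviour can be classified. Call a rule *positive* if all its weights are positive. Call a class of profiles *hereditary* if it is closed under deleting voters and candidates.

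- For every positive rule, $k+1$ seats suffice in time FPT in $k$ and the VC dimension $d$ (Theorem 2). For PAV the time is $(2k)^{O(dk^3)}(n+m)^{O(1)}$. The result extends to Euclidean elections with cardinal utilities (Corollary 6). Positivity is necessary unless FPT = W[1] (Proposition 7).

- On a hereditary class of unbounded VC dimension, no non-constant rule has an FPT algorithm with $k+g(k)$ seats for a computable $g(k)=o(k)$, unless FPT = W[1] (Theorem 4).

- Every rule has an explicit threshold $\sigma(\lambda)\in[1,\infty]$. On arbitrary profiles and for rational $\alpha$, $\lceil\alpha k\rceil$ seats suffice in polynomial time if $\alpha\ge\sigma(\lambda)$ (Theorem 3). The task is NP-hard if $1\le\alpha<\sigma(\lambda)$ (Theorem 5). For PAV the threshold is $\sigma^*=1.34501\ldots$

- Under the randomized Parameterized Inapproximability Hypothesis (PIH), FPT algorithms have the same threshold (Theorem 5). For PAV this assumption is unavoidable. If it fails, the decision version is randomized FPT for every $\alpha>1$ (Theorem 6).

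The main new tool is a way of converting lost score into seats. A *reserve* is a small set of candidates whose value on top of any disjoint committee is at least an $\varepsilon$ fraction of that committee's value on top of the reserve. Once a reserve is seated, it pays for the whole error of a $(1-\varepsilon)$-approximation. For positive rules, one candidate is a reserve with $\varepsilon$ depending only on $k$. For PAV there are reserves of size $s$ with $\varepsilon=s^2/(10k^2)$.

The other ingredients adapt known methods. Section 3 carries the scheme of Badanidiyuru et al. (2012) over to Thiele rules. Section 5 rescales the linear program of Dudycz et al. (2020) and Barman et al. (2021) and uses their Poisson comparison. Section 6 builds on the reduction of Feige (1998), as developed in those two papers and by Cohen-Addad et al. (2019). Section 7 uses a reduction of Karthik, Lee and Manurangsi (2024).

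## 2 The problem in the OWA framework

The *profile graph* is the bipartite graph that joins each voter $v$ to the candidates in $A_v$. We write $N(c)$ for the set of voters who approve $c$, and $N(S)=\bigcup_{c\in S}N(c)$.

As in Gupta et al. (2025), an *election* $\mathcal E$ may give each voter her own non-increasing vector $\lambda^v$ of non-negative rationals, called her ordered weighted average (OWA) vector. Then $f_v(x)=\lambda^v_1+\dots+\lambda^v_x$ and $\mathsf{sco}(S)=\sum_v f_v(|S\cap A_v|)$. This function is monotone and submodular. We denote the input length by $|\mathcal E|$.

A *rule* is a fixed non-increasing sequence $\lambda$ of non-negative rationals with $\lambda_1>0$, where $\lambda_i$ is computable in time polynomial in $i$. Under the rule, $\lambda^v=\lambda$ for all $v$.

Put $\mathsf{sco}(S\mid X)=\mathsf{sco}(S\cup X)-\mathsf{sco}(X)$. The *contraction* $\mathcal E/X$ deletes the candidates of $X$ and the first $|X\cap A_v|$ entries of each $\lambda^v$. Its score function is $\mathsf{sco}(\cdot\mid X)$.

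**Definition 1.** Let $b(k)\ge k$ be integer-valued. A *$b(k)$-seat algorithm* takes $(\mathcal E,k)$ and returns $S$ with $|S|\le b(k)$ and $\mathsf{sco}(S)\ge\mathsf{OPT}_k$. A *$b(k)$-seat test* takes $(\mathcal E,k,t)$, accepts if $\mathsf{OPT}_k\ge t$, and rejects if $\mathsf{OPT}_{b(k)}<t$.

An algorithm yields a test by comparing $\mathsf{sco}(S)$ with $t$. We prove all lower bounds for tests. The parameter is $k$ unless stated otherwise.

A set $Z\subseteq V$ is *shattered* if every subset of $Z$ equals $N(c)\cap Z$ for some $c$. The *VC dimension* is the largest size of a shattered set. Contraction does not increase it. A $K_{d,d}$-free profile has VC dimension below $2d$, since shattering $2d$ voters gives $2^d$ candidates approved by the same $d$ voters.

**Lemma 2.** *A hereditary class of unbounded VC dimension contains every profile graph.*

*Proof.* Given a graph on $C$ and $V$, take a member of the class with a shattered set of $n+m$ voters, and identify this set with $V\uplus C$. For each $c\in C$ choose a candidate whose trace on it is $N(c)\cup\{c\}$. These candidates are distinct. Keep only them and the voters identified with $V$. ∎

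## 3 FPT-AS for Bounded VC Dimension

**Overview of the algorithm.** We maintain a set $U$ of voters of bounded weight. On $U$ the candidates fall into few clusters, so we can guess the cluster of each optimal candidate. Within these clusters we choose greedily for the voters outside $U$. If the resulting committee is poor, it shares many new voters with the optimal one. We add its voters to $U$ and repeat.

**Proposition 3** (Haussler, 1995). *Consider a set system of VC dimension at most $d\ge1$ on a ground set of total weight at most $W$, and let $0<\delta\le W$. A subfamily whose pairwise symmetric differences all weigh more than $\delta$ has at most $e(d+1)(2eW/\delta)^d$ members.*

**Theorem 1.** *Given an election of VC dimension at most $d\ge 1$ and $\varepsilon\in(0,1]$, one can find $S$ with $|S|\le k$ and $\mathsf{sco}(S)\ge(1-\varepsilon)\mathsf{OPT}_k$ in time $(2k/\varepsilon)^{O(dk/\varepsilon)}|\mathcal E|^{O(1)}$.*

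*Proof.* Give voter $v$ the weight $w(v)=\lambda_1^v$, and let $\gamma=\max_c w(N(c))$. We may assume $m\ge k\ge1$ and $\gamma>0$. Then $\gamma\le\mathsf{OPT}_k$. Put $r=\lceil2/\varepsilon\rceil$, $\delta=\varepsilon\gamma/(4k)$ and $U_0=\emptyset$. Round $p=0,\dots,r$ is as follows.

1. Define the distance of $c$ and $c'$ as $w((N(c)\triangle N(c'))\cap U_p)$. Choose a maximal set of candidates at pairwise distance more than $\delta$, and assign each candidate to a nearest chosen one. This partitions $C$ into clusters of diameter at most $2\delta$.
2. Branch over all sequences $K_1,\dots,K_k$ of clusters in which no cluster occurs more often than it has members.
3. For $i=1,\dots,k$, choose $c_i\in K_i\setminus\{c_1,\dots,c_{i-1}\}$ to maximize the weight of $N(c_i)\setminus(U_p\cup N(\{c_1,\dots,c_{i-1}\}))$.
4. Set $S_p=\{c_1,\dots,c_k\}$ and $U_{p+1}=U_p\cup N(S_p)$.

We return the best committee seen. Since $w(U_p)\le rk\gamma$, Proposition 3 bounds the number of clusters by $(2k/\varepsilon)^{O(d)}$. Each branch chooses $k(r+1)$ clusters, which gives the running time.

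Let $O=\{o_1,\dots,o_k\}$ be optimal, and follow the branch with $o_i\in K_i$ in every round. Put $\phi_p=\sum_i w(N(o_i)\setminus U_p)$. The weight maximized by $c_i$ is at least $w(N(o_i)\setminus U_{p+1})$. Indeed, either $o_i$ was available, or $o_i\in S_p$ and this quantity is zero. Summing over $i$,
$$w(U_{p+1}\setminus U_p)\ge\phi_{p+1}.\tag{1}$$

The voters outside $U_p$ therefore give $S_p$ at least $\phi_{p+1}$, and they give $O$ at most $\phi_p$. For the voters in $U_p$ we use $|f_v(x)-f_v(y)|\le w(v)|x-y|$. Their total contributions to $S_p$ and to $O$ differ by at most $2k\delta$. Hence
$$\mathsf{sco}(S_p)\ge(1-\varepsilon/2)\mathsf{OPT}_k-(\phi_p-\phi_{p+1}).$$
By (1), $\phi_1\le w(U_1)\le\mathsf{sco}(S_0)\le\mathsf{OPT}_k$. So some $p\in\{1,\dots,r\}$ has $\phi_p-\phi_{p+1}\le\mathsf{OPT}_k/r\le\varepsilon\,\mathsf{OPT}_k/2$. ∎

## 4 Additive Approximation via Reserves

A set $R\subseteq C$ is a *$(k,\varepsilon)$-reserve* if
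$$\mathsf{sco}(R\mid O)\ge\varepsilon\cdot\mathsf{sco}(O\mid R)\qquad\text{for all }O\subseteq C\setminus R\text{ with }|O|\le k.$$

**Lemma 4.** *Let $\varepsilon\in(0,1]$. Suppose that for every $B\subseteq C$ with $|B|<k$ we can compute in polynomial time a $(k-|B|,\varepsilon)$-reserve $R_B$ of $\mathcal E/B$ with $|R_B|\le s$. Then in time $(s+1)^k|\mathcal E|^{O(1)}$ we can list at most $(s+1)^k$ pairs $(X,k')$, each with $k'\le k$ and $|X|+k'\le k+s$, such that one of them satisfies*
$$\mathsf{sco}(X)+(1-\varepsilon)\,\mathsf{OPT}_{k'}(\mathcal E/X)\ge\mathsf{OPT}_k(\mathcal E).\tag{2}$$

*Proof.* Put $R_B=\emptyset$ when $|B|=k$. Build a tree with root $\emptyset$ in which the children of $B$ are the sets $B\cup\{c\}$ with $c\in R_B$. It has at most $\sum_{i\le k}s^i\le(s+1)^k$ nodes. For each node list $(B\cup R_B,\,k-|B|)$.

Let $O$ be optimal, and let $B$ be a deepest node with $B\subseteq O$. If $|B|=k$, then $B=O$ and (2) holds. Otherwise $R=R_B$ is disjoint from $O$. With $X=B\cup R$, the reserve property in $\mathcal E/B$ gives
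$$\mathsf{sco}(X)+(1-\varepsilon)\,\mathsf{sco}(O\setminus B\mid X)=\mathsf{sco}(O\cup R)-\varepsilon\,\mathsf{sco}(O\setminus B\mid X)\ge\mathsf{sco}(O\cup R)-\mathsf{sco}(R\mid O).$$
The right side equals $\mathsf{sco}(O)$. ∎

Call an election *harmonic* if each voter has an integer $j_v\ge0$ with $\lambda^v_i=1/(j_v+i)$ for all $i$. Contractions of PAV elections are harmonic.

**Lemma 5.**

*(a) If $\lambda^v_{k+1}\ge\rho\lambda^v_1$ for all $v$, then a candidate of maximum individual score forms a $(k,\rho/k)$-reserve.*

*(b) In a harmonic election, for $1\le s\le k$, a $(k,s^2/(10k^2))$-reserve of size at most $s$ can be found in polynomial time.*

*Proof.* (a) Let $c$ be such a candidate, with score $\gamma$. For $c\notin O$ and $|O|\le k$ we have $\mathsf{sco}(c\mid O)\ge\rho\gamma$ and $\mathsf{sco}(O\mid c)\le k\gamma$.

(b) If $m\le s$, take $R=C$. If all scores are zero, take $R=\emptyset$. Otherwise, for a set $R$ of size $s$, put $r_v=|R\cap A_v|$ and
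$$a_v=\frac{r_v}{j_v+r_v}\quad(v\in N(R)),\qquad \Psi=\sum_{v\in N(R)}a_v=\sum_{c\in R}\mathsf{sco}(c\mid R\setminus\{c\}).$$

**Claim.** *In polynomial time we can find $R$ of size $s$ with $\Psi>0$ and $\mathsf{sco}(c\mid R)\le2\Psi/s$ for all $c\notin R$.*

Start with any $s$-set containing a candidate of maximum individual score, so that $\mathsf{sco}(R)\ge\mathsf{OPT}_s/s>0$. Since $f_v(r_v)\le r_v/(j_v+1)\le s\,a_v$, we always have $\Psi\ge\mathsf{sco}(R)/s$.

Suppose some $c$ violates the bound. Remove a member whose removal costs at most $\Psi/s$, and add $c$. By submodularity the score rises by more than $\Psi/s\ge\mathsf{sco}(R)/s^2$. This can happen only $O(s^2\log 2s)$ times, which proves the claim.

Now let $O\subseteq C\setminus R$ with $|O|\le k$, and put $u_v=|O\cap A_v|$. By the claim,
$$\mathsf{sco}(O\mid R)\le\sum_{c\in O}\mathsf{sco}(c\mid R)=\sum_v\frac{u_v}{j_v+r_v+1}\le\frac{2k\Psi}{s}.\tag{3}$$
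For $v\in N(R)$ put $b_v=u_v/(j_v+r_v)$. Then $a_vb_v\le 2u_v/(j_v+r_v+1)$, so (3) gives $\sum a_vb_v\le4k\Psi/s$. By Cauchy–Schwarz,
$$\mathsf{sco}(R\mid O)\ge\sum_{v\in N(R)}\frac{r_v}{j_v+r_v+u_v}=\sum_{v\in N(R)}\frac{a_v}{1+b_v}\ge\frac{\Psi^2}{\Psi+4k\Psi/s}\ge\frac{s\Psi}{5k}.$$
Comparing this with (3) proves (b). ∎

**Theorem 2.** *Consider elections of VC dimension at most $d\ge1$.*

*(a) If $\rho\in(0,1]$ and $\lambda^v_{k+1}\ge\rho\lambda^v_1$ for all $v$, there is a $(k+1)$-seat algorithm with running time $(2k/\rho)^{O(dk^2/\rho)}|\mathcal E|^{O(1)}$. In particular, every positive rule has a $(k+1)$-seat algorithm that is FPT in $k+d$.*

*(b) For $1\le s\le k$, PAV has a $(k+s)$-seat algorithm with running time $(2k)^{O(dk^3/s^2)}(n+m)^{O(1)}$.*

*Proof.* In (a), the hypothesis passes to $\mathcal E/B$ with budget $k-|B|$. Indeed, for $j=|B\cap A_v|\le|B|$ we have $\lambda^v_{j+k-|B|+1}\ge\lambda^v_{k+1}\ge\rho\lambda^v_{j+1}$.

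By Lemma 5, we can thus apply Lemma 4 with $s=1$ and $\varepsilon=\rho/k$ in (a), and with $\varepsilon=s^2/(10k^2)$ in (b). For each listed pair $(X,k')$, run Theorem 1 on $\mathcal E/X$ with budget $k'$, and add $X$ to its output. By (2), the best of these committees has score at least $\mathsf{OPT}_k$. ∎

Gupta et al. (2025) ask about ordinal and cardinal elections. Suppose voter $v$ has rational utilities $u_v(c)\ge0$, and let $u_v^{(i)}(S)$ be the $i$-th largest of them in $S$. The OWA score of $S$ is $\sum_v\sum_i\lambda_iu_v^{(i)}(S)$. Positional utilities, such as Borda scores, give the ordinal case.

**Corollary 6.** *Let $\lambda$ be positive. Suppose voters and candidates are points of $\mathbb R^D$, and each $u_v$ is a non-increasing function of the distance from $v$. Then the OWA score has a $(k+1)$-seat algorithm that is FPT in $k+D$. The points need not be given.*

*Proof.* Let $\theta_1<\theta_2<\cdots$ be the positive values of $u_v$, and let $\theta_0=0$. Replace $v$ by one voter for each $l\ge1$, who approves $\{c:u_v(c)\ge\theta_l\}$ and has the vector $(\theta_l-\theta_{l-1})\lambda$. This preserves all scores.

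Each new voter approves the candidates in a ball, which we may choose with no candidate on its boundary. Approval is then determined by the sign of an affine function of $(c,\|c\|^2)\in\mathbb R^{D+1}$. Any $D+2$ such functions have a nontrivial linear combination that is constant. So the sign pattern of its coefficients and the opposite pattern cannot both occur. The VC dimension is therefore at most $D+1$, and Theorem 2(a) applies. ∎

**Proposition 7.** *Let $\lambda_r>0=\lambda_{r+1}$, and let $g(k)=o(k)$ be computable. Unless FPT = W[1], the rule $\lambda$ has no FPT $(k+g(k))$-seat test on profiles of VC dimension at most three.*

*Proof.* Deciding whether a set system of VC dimension at most two has a cover of size $\kappa$ is W[1]-hard in $\kappa$ (Bringmann et al., 2016). Take $M$ disjoint copies of the system, with elements as voters and sets as candidates. Add $r-1$ candidates approved by everyone. Put $k=M\kappa+r-1$ and $t=nf(r)$. Choose $M$, computably from $\kappa$, so that $M>r-1+g(k)$.

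A cover of size $\kappa$ gives $\mathsf{OPT}_k\ge t$. Conversely, a committee of score $t$ contains a cover of every copy. If no cover of size $\kappa$ exists, it has at least $M(\kappa+1)>k+g(k)$ members.

Finally, suppose four voters are shattered. Every pair of them is a trace, so they lie in one copy. That copy realizes all their nonempty proper subsets, and hence shatters three of them, a contradiction. ∎

## 5 Polynomial-Time Approximation on Arbitrary Profiles

Fix a rule $\lambda$, and let $\bar f$ be the piecewise linear interpolation of $f$. Let $\mathrm{Poi}(x)$ denote a Poisson variable of mean $x$. Define
$$\psi_j(x)=\mathbb E\,f(j+\mathrm{Poi}(x)),\qquad \sigma(\lambda)=\inf\{\alpha\ge1:\ \psi_j(\alpha\mu)\ge f(j+\mu)\text{ for all integers }j\ge0,\ \mu\ge1\},$$
with $\inf\emptyset=\infty$. Since $\psi_j'(x)=\mathbb E\,\lambda_{j+1+\mathrm{Poi}(x)}$, the function $\psi_j$ is continuous, non-decreasing and concave. In particular, the defining inequalities hold for every real $\alpha\ge\sigma(\lambda)$. The shift $j$ accounts for candidates who are already fully selected and cannot be scaled up.

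**Theorem 3.** *For every rational $\alpha\ge\sigma(\lambda)$, the rule $\lambda$ has a deterministic polynomial-time $\lceil\alpha k\rceil$-seat algorithm on all profiles.*

*Proof.* Maximize $\sum_v\bar f(\sum_{c\in A_v}x_c)$ over $x\in[0,1]^C$ with $\sum_cx_c\le k$. As $\bar f$ is concave, this is a linear program, and its value is at least $\mathsf{OPT}_k$. For an optimal $x$, put $y_c=\min(1,\alpha x_c)$. Let $Y$ contain each $c$ independently with probability $y_c$.

Fix a voter $v$. Let $j$ count her approved candidates with $y_c=1$, and let $\mu$ be the sum of $x_c$ over her other approved candidates. A concave $\varphi$ on the non-negative integers satisfies $\varphi(z)\le\varphi(0)+z(\varphi(1)-\varphi(0))$. So replacing a Bernoulli summand by a Poisson variable of the same mean cannot increase the expectation of a concave function. Therefore
$$\mathbb E\,f(|Y\cap A_v|)\ \ge\ \psi_j(\alpha\mu)\ \ge\ \bar f(j+\mu)\ \ge\ \bar f\Big(\sum_{c\in A_v}x_c\Big).$$
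The middle inequality holds at all integers $\mu\ge0$. It extends to real $\mu$ because its left side is concave and its right side is linear between integers. Thus $F(y):=\mathbb E\,\mathsf{sco}(Y)\ge\mathsf{OPT}_k$.

We finish with pipage rounding (Ageev and Sviridenko, 2004). The function $F$ can be evaluated exactly by dynamic programming, voter by voter. By submodularity it is convex along each direction $e_c-e_{c'}$. While two coordinates are fractional, shift mass between them until one becomes integral, choosing the better of the two endpoints. Round up the last fractional coordinate, if there is one. The value of $F$ never decreases, and the final committee has $\lceil\sum_cy_c\rceil\le\lceil\alpha k\rceil$ members. ∎

**Lemma 8.**

*(a) For PAV, $\sigma(\lambda)$ is the root $\sigma^*$ of $I(\alpha):=\int_0^\alpha(1-e^{-x})\,dx/x=1$, and $1.345<\sigma^*<1.3451$.*

*(b) For $\lambda_i=q^{i-1}$ with $0<q<1$, we have $\sigma(\lambda)=\ln(1/q)/(1-q)$.*

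*(c) In general, $\sigma(\lambda)$ is finite if and only if some $q>0$ satisfies $\lambda_{i+1}\ge q\lambda_i$ for all $i$.*

*Proof.* (a) Here $f(x)=\int_0^1(1-q^x)/(1-q)\,dq$. Put $z=z(q)=e^{-\alpha(1-q)}$, so that $\mathbb E\,q^{\mathrm{Poi}(\alpha\mu)}=z^\mu$. Then
$$\psi_j(\alpha\mu)-f(j+\mu)=\int_0^1P(q)\,\frac{q-z}{1-q}\,dq,\qquad P(q)=q^j\sum_{i=0}^{\mu-1}q^iz^{\mu-1-i}.$$
The function $P$ is non-negative and non-decreasing. The function $q-z$ is concave, negative at $0$ and zero at $1$. So for some $q_0$ it is non-positive on $[0,q_0]$ and non-negative on $[q_0,1]$. The integral is therefore at least
$$P(q_0)\int_0^1\frac{q-z}{1-q}\,dq=P(q_0)\,(I(\alpha)-1).$$
For $j=0$ and $\mu=1$ it equals $I(\alpha)-1$. Thus all the defining inequalities hold exactly when $I(\alpha)\ge1$. The alternating series $I(\alpha)=\sum_{i\ge1}(-1)^{i+1}\alpha^i/(i\cdot i!)$ gives $I(1.345)=0.99999\ldots$ and $I(1.3451)=1.00004\ldots$

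(b) The defining inequality reduces to $e^{-\alpha\mu(1-q)}\le q^\mu$.

(c) With $Z=\mathrm{Poi}(\alpha\mu)$,
$$\psi_j(\alpha\mu)-f(j+\mu)=\sum_{i>\mu}\lambda_{j+i}\Pr[Z\ge i]-\sum_{i=1}^{\mu}\lambda_{j+i}\Pr[Z<i].$$
Suppose $\lambda_{i+1}\ge q\lambda_i$ for all $i$, with $0<q<1$. Replacing each $\lambda_{j+i}$ by $\lambda_{j+\mu}q^{i-\mu}$ does not increase the right side. So $\sigma(\lambda)$ is at most the value in (b). Conversely, for $\mu=1$ the right side is at most $\alpha\lambda_{j+2}-e^{-\alpha}\lambda_{j+1}$. If it is non-negative for all $j$, then $q=e^{-\alpha}/\alpha$ works. ∎

## 6 Lower Bounds

A *2-CSP* consists of variables over a finite domain and a list of constraints, each on two variables. The parameter is the number of constraints, and deciding satisfiability is W[1]-hard. The *$\varepsilon$-gap problem* is to distinguish satisfiable instances from those in which every assignment violates more than an $\varepsilon$ fraction of the constraints. For some $\varepsilon>0$ it is NP-hard, even with constant domain size and bounded degree (the PCP theorem; see Dinur, 2007).

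We use the hypothesis of Lokshtanov et al. (2020) in the following form.

> **PIH.** For some $\varepsilon>0$, the $\varepsilon$-gap problem has no bounded-error randomized FPT algorithm.

PIH has been derived from the Exponential Time Hypothesis (Guruswami et al., 2024). Subexponential algorithms for 3-SAT have since been reported (see Kundu et al., 2026b), and none of our results assumes that hypothesis.

**Projection games.** A *projection game* has a bipartite graph $(\mathcal A,\mathcal B,F)$ without isolated vertices, in which all vertices of $\mathcal A$ have the same degree. Each $a\in\mathcal A$ has a label set $\Sigma_a$, all of $\mathcal B$ has a label set $\Sigma$, and each edge $ab$ has a map $\pi_{ab}:\Sigma_a\to\Sigma$. A labelling satisfies $ab$ if $\pi_{ab}$ sends the label of $a$ to the label of $b$. The *value* is the largest fraction of satisfied edges. Taking disjoint copies preserves it.

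The *basic game* of a 2-CSP joins each constraint, labelled by its satisfying pairs, to its two variables. We reject at once if some constraint has no satisfying pair. A satisfiable instance gives value $1$, and a no-instance of the $\varepsilon$-gap problem gives value at most $1-\varepsilon/2$.

**Proposition 9** (Rao, 2011). *For all $\varepsilon,\gamma>0$ there is $r$, independent of the label sets, such that the $r$-fold parallel repetition of any projection game of value at most $1-\varepsilon$ has value at most $\gamma$.*

**The election.** Fix integers $j\ge0$ and $\mu,L\ge1$, and a power of two $h\ge2$. Let $\mathcal H$ be an $hL$-wise independent family of uniform maps $\Sigma\to[h]$. Low-degree polynomials over a finite field give such a family of polynomial size.

A *probe* is drawn as follows. Choose $b\in\mathcal B$ with probability proportional to its degree, independent uniform neighbours $a_1,\dots,a_h$ of $b$, and a uniform $\chi\in\mathcal H$. Each $a_i$ is then uniform on $\mathcal A$. Among the pairs $(a,\ell)$ with $\ell\in\Sigma_a$, the probe approves
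$$\{(a_i,\ell):\ i\in[h],\ \chi(\pi_{a_ib}(\ell))=i\}.$$
For a set $W$ of pairs, call $W(a)=\{\ell:(a,\ell)\in W\}$ the *list* of $a$. Each approved pair arises from exactly one index $i$, even if some of the $a_i$ coincide. So the number of approved members of $W$ is
$$\sum_{i=1}^h\ \sum_{\ell\in W(a_i)}\mathbf 1[\chi(\pi_{a_ib}(\ell))=i].\tag{4}$$

The candidates are $\mu$ disjoint copies of the set of pairs, together with $j$ *common* candidates. A random voter draws an independent probe for each copy. She approves what these probes approve, and all common candidates. If $D$ is the least common multiple of the degrees in $\mathcal B$, this distribution is realized exactly by $n=(|F|\,|\mathcal H|\,D^h)^\mu$ voters. Put
$$k=j+\mu|\mathcal A|,\qquad t=nf(j+\mu).$$

**Lemma 10.** *If the game has value $1$, then $\mathsf{OPT}_k\ge t$.*

*Proof.* Select the common candidates and, in each copy, the pairs of a labelling that satisfies all edges. In (4) every label projects to the label $\beta$ of $b$, so exactly the term $i=\chi(\beta)$ equals $1$. Every voter thus approves $j+\mu$ members. ∎

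By Lemma 2, this election lies in every hereditary class of unbounded VC dimension.

**Theorem 4.** *Let $\lambda$ be non-constant, and let $g(k)=o(k)$ be computable. Unless FPT = W[1], the rule $\lambda$ has no FPT $(k+g(k))$-seat test on any hereditary class of unbounded VC dimension.*

*Proof.* Choose $j$ with $\lambda_{j+1}>\lambda_{j+2}$. Put $p=(\lambda_{j+1}+\lambda_{j+2})/2$ and $\Delta=(\lambda_{j+1}-\lambda_{j+2})/2$. For every integer $x\ge0$,
$$f(j+x)\le f(j+1)+p(x-1)-\Delta\,\mathbf 1[x\ne1].\tag{5}$$
Given a 2-CSP, let $F_0$ be the edge set of its basic game. Take the disjoint union of $M$ replicas of this game, and build the election with $h=2$ and $L=\mu=1$. If the instance is satisfiable, Lemma 10 applies.

Suppose it is unsatisfiable. Let $W$ be the non-common part of a committee $S$, and let $X$ be the quantity (4). Then $\mathbb EX=|W|/|\mathcal A|$. In each replica one of two cases occurs.

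- Some $a$ has $|W(a)|\ne1$. A probe with $a_1=a_2=a$ then has $X=|W(a)|\ne1$.
- All lists are singletons. By unsatisfiability, some $b$ has neighbours $a_1,a_2$ whose labels project differently. A probe on this triple has $X\ne1$ with probability $1/2$.

Conditioned on the replica, each triple $(b,a_1,a_2)$ has probability at least $|F_0|^{-2}$. Hence $\Pr[X\ne1]\ge1/(2|F_0|^2)$. By (5), $\mathsf{sco}(S)\ge t$ forces
$$|S|\ge(1+\eta)|\mathcal A|,\qquad\text{where }\eta=\Delta/(2p|F_0|^2).$$
The number $\eta$ does not depend on $M$, and $k=j+|\mathcal A|$. So we can compute from $|F_0|$ a value of $M$ with $\eta|\mathcal A|>j+g(k)$. Then $\mathsf{OPT}_{k+g(k)}<t$. As $k$, $|F|$ and $D$ are bounded by a computable function of the parameter, this is an FPT reduction. ∎

Theorems 2 and 4 together give the dichotomy.

**Corollary 11.** *Assume FPT ≠ W[1], and let $\lambda$ be a positive non-constant rule, such as PAV. For a hereditary class of profiles, the following are equivalent:*

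1. *the class has bounded VC dimension;*
2. *it admits an FPT $(k+1)$-seat algorithm;*
3. *it admits an FPT $(k+g(k))$-seat algorithm for some computable $g(k)=o(k)$.*

We next show that Theorem 3 is optimal.

**Theorem 5.** *Let $\alpha$ be rational with $1\le\alpha<\sigma(\lambda)$, and fix a hereditary class of unbounded VC dimension.*

*(a) Unless P = NP, there is no polynomial-time $\lceil\alpha k\rceil$-seat test. This holds even for ballots whose length is bounded by a constant depending on $\alpha$ and $\lambda$.*

*(b) Under PIH, there is no randomized FPT $\lceil\alpha k\rceil$-seat test.*

*Proof.* Choose $\alpha'$ with $\alpha<\alpha'<\sigma(\lambda)$, and then $j$ and $\mu$ with $\psi_j(\alpha'\mu)<f(j+\mu)$. Choose a power of two $h$ with $\alpha h/(h-1)<\alpha'$. The constants $L$ and $\gamma$ are fixed at the end.

Start from a gap 2-CSP, and repeat its basic game so that the value is $1$ or at most $\gamma$. Take a constant number of disjoint replicas, so that $|\mathcal A|$ is large enough to give
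$$\frac{\lceil\alpha k\rceil}{|\mathcal A|}\cdot\frac h{h-1}\le\alpha'\mu.\tag{6}$$
Build the election. In (a), the degrees and label sets are bounded, so the construction is polynomial and the ballots have bounded length. In (b), it is an FPT reduction. Lemma 10 handles value $1$.

Assume now that the value is at most $\gamma$, and let $|S|\le\lceil\alpha k\rceil$. Let $X$ count the non-common members of $S$ that a random voter approves, so $\mathsf{sco}(S)/n\le\mathbb Ef(j+X)$.

Let $\omega$ record the vertices of her $\mu$ probes, but not their maps $\chi$. It determines $\mu h$ lists of $S$, counted with repetition. Let $T$ be their total size and $\nu=T/h$. By (4) and (6),
$$\mathbb E[X\mid\omega]=\nu,\qquad \mathbb E\,T/(h-1)\le\alpha'\mu.$$
Call $\omega$ *good* if, in each probe, the $h$ lists have size at most $L$ and their projections to $b$ are pairwise disjoint. Otherwise call it *bad*.

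**Claim 1.** $\Pr[\omega\text{ is bad}]\le h\alpha'\mu/L+\mu h^2L^2\gamma$.

By Markov's inequality for $T$, the first term bounds the probability that some list is longer than $L$. Next, fix a copy and indices $i\ne i'$. Let $\theta$ be the probability that both lists have size at most $L$ and their projections meet.

Label each $a$ by a uniform member of its list. Label each $b$ by choosing a uniform neighbour $a'$ and projecting an independent uniform member of the list of $a'$. Use arbitrary labels where lists are empty. For a uniform edge $ab$, the triple $(b,a,a')$ is distributed as $(b,a_i,a_{i'})$. So the expected fraction of satisfied edges is at least $\theta/L^2$, and $\theta\le L^2\gamma$. A union bound proves the claim.

**Claim 2.** *If $\omega$ is good, then* $\mathbb E[f(j+X)\mid\omega]\le\psi_j(T/(h-1))$.

In each probe at most $hL$ projected labels occur, and each belongs to a single index $i$. By (4), $X$ is therefore a sum of terms $u\xi$. Here the $\xi$ are independent Bernoulli variables of mean $1/h$, and the positive integers $u$ sum to $T$. For concave non-decreasing $\varphi$,
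$$\mathbb E\varphi(u\xi)\le\mathbb E\varphi(\mathrm{Bin}(u,1/h))\le\mathbb E\varphi(\mathrm{Poi}(u/(h-1))).$$
The first inequality holds because $\varphi$ lies above its chord on $[0,u]$. The second is stochastic domination, since $\Pr[\mathrm{Poi}(1/(h-1))\ge1]\ge1/h$. Replacing the terms one at a time proves the claim.

For arbitrary $\omega$, Jensen's inequality gives
$$\mathbb E[f(j+X)\mid\omega]\le\bar f(j+\nu)\le\psi_j(\nu)+\lambda_1\sqrt\nu\le\psi_j(T/(h-1))+\lambda_1\sqrt\nu.$$
Here we used that $\bar f$ is $\lambda_1$-Lipschitz and that $\mathbb E|\mathrm{Poi}(\nu)-\nu|\le\sqrt\nu$. Apply this bound to bad $\omega$, and Claim 2 to good $\omega$. By concavity of $\psi_j$ and Cauchy–Schwarz,
$$\mathsf{sco}(S)/n\le\psi_j(\alpha'\mu)+\lambda_1\sqrt{\alpha'\mu\cdot\Pr[\omega\text{ is bad}]}.$$
By Claim 1, choosing first $L$ large and then $\gamma$ small makes this less than $f(j+\mu)$. So $\mathsf{OPT}_{\lceil\alpha k\rceil}<t$. ∎

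Profiles with ballots shorter than $d$ are $K_{d,d}$-free. So, unless P = NP, no fixed factor below $\sigma(\lambda)$ is achievable in polynomial time on every biclique-free class.

## 7 Equivalence with PIH

We now prove a converse to Theorem 5(b) for PAV. The following reduction is due to Karthik, Lee and Manurangsi (2024). We include a proof of the form that we use.

**Proposition 12.** *Suppose PIH fails, and fix $\varepsilon\in(0,1)$. Given $m$ sets, $k$ and a rational $\tau>0$, a randomized FPT algorithm distinguishes the case that some $k$ sets cover at least $\tau$ elements from the case that any $k$ sets cover at most $(1-\varepsilon)\tau$.*

*Proof.* By duplicating elements, assume that $\tau\ge2$ is an integer. Assume also $m\ge2$. A *sample* contains each element independently with probability $1/\tau$, and a set covers the sample if it meets it. Let $a=(1-1/\tau)^\tau\in[1/4,1/e]$. In the first case some $k$ sets cover a sample with probability at least $1-a$. In the second case any $k$ sets do so with probability at most $1-a^{1-\varepsilon}\le1-a-\varepsilon/4$.

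Draw $n'=\Theta(\varepsilon^{-2}k\log m)$ samples, and put $T=(1-a-\varepsilon/16)n'$. By Hoeffding's inequality and a union bound, with probability at least $0.9$ the best $k$ sets cover at least $T$ samples in the first case, and at most $T-\varepsilon n'/8$ in the second.

Split the samples into $M=O(\varepsilon^{-2}k^2)$ blocks of size at most $\lceil(\log_2m)/k\rceil$. Introduce variables $x_1,\dots,x_k$ ranging over the sets. Introduce variables $y_1,\dots,y_M$, where $y_l$ ranges over the at most $(k+1)m$ maps from block $l$ to $\{0,\dots,k\}$.

Put $u=\varepsilon n'/(32kM)$. Consider every table of non-negative integers $z_{il}$ with $T-\varepsilon n'/32\le u\sum z_{il}\le n'$. For each table, form the 2-CSP with $z_{il}$ copies of the constraint
$$|y_l^{-1}(i)|\ge uz_{il},\ \text{ and }\ x_i\text{ covers every sample in }y_l^{-1}(i).$$
The numbers of tables and of constraints are bounded in terms of $k$ and $\varepsilon$.

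In the first case, assign each covered sample to one set that covers it, and let $z_{il}=\lfloor|y_l^{-1}(i)|/u\rfloor$. This table is among those considered, and its 2-CSP is satisfiable. Conversely, for any table, an assignment violating at most an $\varepsilon/32$ fraction of the constraints covers at least $T-\varepsilon n'/16$ samples. That is impossible in the second case. So it suffices to run the algorithm for the $\varepsilon/32$-gap problem on every table, with its error reduced by repetition. ∎

**Theorem 6.** *If PIH fails, then for every rational $\alpha>1$, PAV has a randomized FPT $\lceil\alpha k\rceil$-seat test on all profiles. Consequently, for each rational $\alpha\in(1,\sigma^*)$, such a test exists if and only if PIH fails.*

*Proof.* Put $s=\min(k,\lceil\alpha k\rceil-k)\ge1$ and $\varepsilon=\min(1,\alpha-1)^2/10$. Then $\varepsilon\le s^2/(10k^2)$, and $\varepsilon$ does not depend on $k$. Compute the list of Lemma 4 using Lemma 5(b).

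For a listed pair $(X,k')$, put $t'=t-\mathsf{sco}(X)$. If some pair has $t'\le0$, accept. Otherwise there are two cases to distinguish.

- If $\mathsf{OPT}_k\ge t$, then by (2) some pair has $\mathsf{OPT}_{k'}(\mathcal E/X)\ge t'/(1-\varepsilon)$.
- If $\mathsf{OPT}_{\lceil\alpha k\rceil}<t$, then every pair has $\mathsf{OPT}_{k'}(\mathcal E/X)<t'$.

We express $\mathcal E/X$ approximately as a coverage instance. It is harmonic, with $j_v\le|X|\le2k$. Let $K$ be the least power of two with $K\ge k^2/\varepsilon$. Let $\mathcal H$ be a pairwise independent family of uniform maps $C\to[K]$, of size $(mK)^{O(1)}$. For each voter $v$, each $\chi\in\mathcal H$ and each nonempty $J\subseteq[K]$, create an element of weight
$$\frac1{|\mathcal H|}\int_0^1q^{\,j_v+K-|J|}(1-q)^{|J|-1}\,dq.$$
A candidate $c\notin X$ covers this element if $c\in A_v$ and $\chi(c)\in J$.

Let $S\subseteq C\setminus X$. For fixed $v$ and $\chi$, put $x=|\chi(S\cap A_v)|$. The integrals of the elements covered by $S$ sum to
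$$\int_0^1q^{j_v}\,\frac{1-q^x}{1-q}\,dq=\sum_{i=1}^x\frac1{j_v+i}.$$
If $|S|\le k$, a uniform $\chi$ is injective on $S$ with probability at least $1-\varepsilon/2$. So the covered weight lies between $(1-\varepsilon/2)\,\mathsf{sco}(S\mid X)$ and $\mathsf{sco}(S\mid X)$.

Put $\tau=(1-\varepsilon/2)t'/(1-\varepsilon)$. In the first case some pair admits covered weight at least $\tau$ with $k'$ candidates. In the second case every pair admits only covered weight less than $t'\le(1-\varepsilon/2)\tau$.

By the beta integral formula, each weight is an integer multiple of $1/(|\mathcal H|\,(K+2k)!)$ and is at most $1$. Duplicating elements therefore gives an unweighted instance of FPT size. Apply Proposition 12 to each pair, with the error reduced by repetition, and accept if some call accepts.

The last statement of the theorem follows from Theorem 5(b) and Lemma 8(a). ∎

## 8 Outlook

For positive non-constant Thiele rules, and assuming FPT ≠ W[1], bounded VC dimension characterizes the hereditary classes on which one extra seat suffices. On all other hereditary classes, the polynomial-time price for PAV is about $34.5\%$ more seats, unless P = NP.

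Several questions remain. We do not know whether the exponent $k^3$ in Theorem 2(b) can be lowered. Theorem 6 gives only a test, and it would be useful to obtain a committee from the same assumption. Our dichotomy leaves out rules with vanishing weights, for which Proposition 7 shows that the boundary lies elsewhere. Finally, Lemma 4 uses no property of Thiele scores beyond the existence of reserves, so it may help with other objectives, including those with diversity constraints.
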